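# Near-Linear Speedup or None: Pipelined DNN Inference Is NP-Hard to Approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-throughput partitioning problem (MTPP) splits an $n$-op computation graph into $k$ pipeline stages so as to minimize the running time of the slowest stage. For every fixed $\varepsilon>0$, with $k$ part of the input, we prove that it is NP-hard to distinguish graphs on which pipelining multiplies throughput by $n^{1-\varepsilon}$ from graphs on which no number of stages beats a single stage. This holds even when every op has at most two inputs and two consumers and memory is unlimited. Consequently, unless NP = coNP, efficiently checkable lower bounds cannot always come within a factor of $n^{1-\varepsilon}$ of the optimum. Unless NP has quasi-polynomial-time algorithms, the trivial $k$-approximation is optimal up to an absolute constant, even for $k\ge n^{1-\varepsilon}$. In contrast, if tensors must be relayed through intermediate stages and memory is unlimited, there is a randomized $O(\sqrt{\log n}\log k)$-approximation.

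## 1 Introduction

Large neural networks are routinely served on several accelerators at once. In pipelined inference, the computation graph is cut into $k$ ordered stages, each stage runs on its own device, and the slowest stage sets the throughput. Cutting the graph spreads the work, but each stage must then spend time receiving and sending tensors.

Archer, Fahrbach, Liu and Prabhu [4] formalized this trade-off as MTPP. They proved that it is NP-hard and has no fully polynomial-time approximation scheme unless P = NP. On the other side, running the whole model on one device is a $\min(k,n)$-approximation. These facts leave room for anything from an approximation scheme to near-linear hardness. We show that the problem lies at the hard end.

### 1.1 The practitioner's dilemma, revisited

Suppose your compiler fails to find any pipeline that is faster than the unpartitioned model. Should you keep searching? Archer et al. call this kind of question the practitioner's dilemma, and they discuss two ways to answer it. You could use an algorithm with a worst-case guarantee. Or you could certify a lower bound for your particular graph, which their mixed-integer programs do very well on production models.

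We show that, under standard complexity assumptions, neither approach works efficiently on all graphs. Finding *any* improvement over one device is NP-hard, even if you are promised that an $n^{1-\varepsilon}$-fold improvement exists. And when no improvement exists, there need not be a short proof that rules out an $n^{1-\varepsilon}$-fold one.

### 1.2 Our contributions and techniques

1. **The optimal hardness exponent.** For every fixed $\varepsilon>0$ and with $k$ part of the input, it is NP-hard to distinguish speedup $n^{1-\varepsilon}$ from speedup exactly $1$ (Theorem 3.1). Unless NP = coNP, the same gap applies to lower-bound certificates (Corollary 3.2). The main idea is that the boundary of one pipeline stage can simulate an arbitrary monotone circuit.

2. **The optimal ratio up to a constant.** Under quasi-polynomial-time reductions, it is hard to distinguish speedup $ck$ from speedup $1$, where $c>0$ is an absolute constant and $k\ge n^{1-\varepsilon}$ (Theorem 3.3). This requires hard instances whose good pipelines spend only a constant factor more on communication than on computation.

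3. **An algorithm when tensors cannot skip stages for free.** If every intermediate stage pays to forward a tensor, and memory is unlimited, recursive bisection gives a randomized $O(\sqrt{\log n}\log k)$-approximation (Theorem 4.1). For MTPP itself, the same algorithm is within $O(s\sqrt{\log n}\log k)$ of every pipeline whose tensors travel at most $s$ stages (Corollary 4.2).

## 2 Preliminaries

### 2.1 Computation graphs

A computation graph is a DAG $G=(V,E)$ with $n$ nodes, called *ops*. Op $v$ takes time $\mathrm{work}(v)\ge0$. It produces one tensor of size $\mathrm{size}(v)\ge0$, which is consumed by all of its out-neighbors $N^+(v)$. We write $\mathrm{work}(S)=\sum_{v\in S}\mathrm{work}(v)$ and assume that $W=\mathrm{work}(V)>0$.

### 2.2 Problem statement

We use the model of [4], with bandwidth normalized to $1$. Fast memory is assumed large enough that their overflow term vanishes. This assumption only strengthens the hardness results.

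**Pipelines.** A *$k$-stage pipeline* is a map $\varphi:V\to[k]$ with $\varphi(u)\le\varphi(v)$ for all $(u,v)\in E$. Its stages $P_j=\varphi^{-1}(j)$ may be empty. These are exactly the partitions with an acyclic quotient graph, with the blocks numbered in topological order.

**Stage costs.** For disjoint $S,S'\subseteq V$, let $\mathrm{io}(S,S')$ be the total size of the tensors produced in $S$ that have a consumer in $S'$. The cost of a stage $S$ is
$$f(S)=\mathrm{io}(V\setminus S,S)+\mathrm{work}(S)+\mathrm{io}(S,V\setminus S).$$

**Definition 2.1.** MTPP asks for a $k$-stage pipeline minimizing the *bottleneck cost* $\max_j f(P_j)$. We denote the optimum by $\mathrm{OPT}_k(G)$ and define
$$\mathrm{speedup}_k(G)=W/\mathrm{OPT}_k(G).$$

A single stage costs $W$, and some stage always has work at least $W/\min(k,n)$. Hence $1\le\mathrm{speedup}_k(G)\le\min(k,n)$.

### 2.3 Seeded circuits

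A *circuit* $C$ consists of inputs, a constant-false node $\mathbf 0$, and AND and OR gates. Each gate has two arguments, which may be equal. One node is the output. We write $D(C)$ for the number of inputs and $N(C)$ for the number of gates.

A *seed set* $Y$ is a set of inputs and OR gates that are forced to be true. Inputs outside $Y$ are false, and gates outside $Y$ are evaluated normally. We call $Y$ *accepting* if it makes the output true. Under the empty seed set, every node is false.

**Definition 2.2.** Let $\psi$ be a 3-CNF formula, let $1\le a\le b\le D(C)$ be integers, and let $\kappa\ge0$. The circuit $C$ is an *$(a,b,\kappa)$-verifier* for $\psi$ if both of the following hold.

- If $\psi$ is satisfiable, there is an accepting seed set consisting of at most $a$ inputs, under which at most $\kappa b$ OR gates are true.
- If $\psi$ is unsatisfiable, every accepting seed set has at least $b$ elements.

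We call $b/a$ the *gap* and $\kappa$ the *overhead*.

Throughout, $\psi$ has $\nu$ variables and at most $\nu$ clauses, and $\nu$ is sufficiently large. Adding unused variables ensures this.

## 3 Hardness of approximation

Call a computation graph *restricted* if all in-degrees and out-degrees are at most $2$, all work values lie in $\{0,1\}$, and all tensor sizes lie in $\{0,1,W\}$. The proofs for this section are in Appendix A.

**Theorem 3.1.** *For every fixed $\varepsilon\in(0,1)$, there is a deterministic polynomial-time reduction from a 3-CNF formula $\psi$ to a restricted graph $G$ with $n$ ops and an integer $k\le n$ such that:*

- *if $\psi$ is satisfiable, then $\mathrm{speedup}_k(G)\ge n^{1-\varepsilon}$;*
- *if $\psi$ is unsatisfiable, then $\mathrm{speedup}_{k'}(G)=1$ for every $k'\ge1$.*

Thus MTPP has no polynomial-time $n^{1-\varepsilon}$-approximation for any fixed $\varepsilon>0$ unless P = NP. This remains true if the algorithm may use arbitrarily many stages while being compared with $\mathrm{OPT}_k$.

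A *certificate system* is a polynomial-time predicate on tuples $(G,k,L,\pi)$ that accepts only if $L\le\mathrm{OPT}_k(G)$. For example, $\pi$ could be an LP dual solution or a checkable branch-and-cut proof.

**Corollary 3.2.** *Fix $\varepsilon\in(0,1)$. Unless NP = coNP, no certificate system has, for every restricted graph and every $k$, a polynomial-size certificate of a bound $L\ge\mathrm{OPT}_k(G)/n^{1-\varepsilon}$.*

A slower reduction makes the speedup linear in the number of stages.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For every fixed $\varepsilon\in(0,1)$, a deterministic reduction running in time $2^{O(\log^3\nu)}$ maps $\psi$ to a restricted graph $G$ with $n$ ops and an integer $k\in[n^{1-\varepsilon},n]$ such that:*

- *if $\psi$ is satisfiable, then $\mathrm{speedup}_k(G)\ge ck$;*
- *if $\psi$ is unsatisfiable, then $\mathrm{speedup}_{k'}(G)=1$ for every $k'\ge1$.*

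*Hence a polynomial-time algorithm with ratio below $ck$ on these instances would place NP in quasi-polynomial time.*

**Remark.** The approximation gaps do not depend on zero weights. Replace every work value and tensor size $x$ by $2nx+1$. The new stage costs satisfy $2nf\le f'\le2n(f+1)$. Since $\mathrm{OPT}_k\ge1$, the gap between the two cases shrinks by at most a factor of $2$.

### 3.1 Simulating a circuit with a pipeline

We first turn a verifier into a pipeline instance. Its gap becomes the number of stages, and its overhead determines how efficiently those stages can be used.

**Lemma 3.4.** *Let $C$ be an $(a,b,\kappa)$-verifier for $\psi$ with $k=\lfloor b/a\rfloor\ge3$. From $C$ and $b$, one can construct in polynomial time a restricted graph $G$ with $W=b$ and $O(D(C)+N(C))$ ops such that:*

- *if $\psi$ is satisfiable, then $\mathrm{speedup}_k(G)\ge k/(30+24\kappa)$;*
- *if $\psi$ is unsatisfiable, then $\mathrm{speedup}_{k'}(G)=1$ for every $k'\ge1$.*

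Figure 1 gives the construction, with each input treated as an OR gate $\mathbf 0\vee\mathbf 0$.

| Component | New ops | Edges |
|---|---|---|
| Each circuit node $v$ | $v^-,\ v^+$ | |
| AND gate $v=x\wedge y$ | | $x^-\to v^-$, $\ y^-\to v^-$, $\ v^+\to x^+$, $\ v^+\to y^+$ |
| OR gate $v=x\vee y$ | $\ell_v,\ m_v,\ m'_v$ | $x^-\to m_v\to m'_v\to y^+$, $\ \ell_v\to m_v$, $\ \ell_v\to v^-$, $\ m_v\to v^+$ |
| Anchor | $\mathrm{src},\ \mathrm{snk}$ | $\mathrm{src}\to\mathrm{snk}$, $\ \mathrm{src}\to\mathbf 0^-$, $\ \mathbf 0^+\to\mathrm{snk}$ |
| Workload | $w_1,\dots,w_W$ | $\mathrm{out}^-\to w_1\to\dots\to w_W\to\mathbf 0^+$ |

*Figure 1. The computation graph of a circuit with output node* out. *Each $w_i$ has work $1$. The tensors of $\ell_v$ and $m_v$ have size $1$, and the tensor of* src *has size $W$. All other work values and sizes are $0$.*

The large tensor forces src and snk into one stage $p$. Think of a circuit node $v$ as false when $v^-$ cannot run before stage $p$ and $v^+$ cannot run after it. Precedence constraints alone then implement AND gates.

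If both arguments of an OR gate $v$ are false, then $m_v$ is squeezed into stage $p$. That stage must either absorb $\ell_v$ and $v^+$, making $v$ false, or pay for a tensor, which corresponds to seeding $v$. If the output is false, the entire workload is squeezed into stage $p$.

A gate with a true argument costs stage $p$ nothing, because its tensors bypass that stage. This is where the reduction uses the communication model of MTPP.

### 3.2 A verifier with a large gap

**Lemma 3.5.** *For every fixed $\delta\in(0,1)$, there are a constant $c_0$ and a polynomial-time algorithm that constructs a verifier $F$ for $\psi$, together with its parameters, such that*
$$\nu\le D(F)\le\nu^{c_0},\qquad N(F)\le\nu^{c_0},\qquad b/a\ge D(F)^{1-\delta}.$$

An unbalanced expander assigns a small set of inputs to each prefix of an assignment. A small seed set can cover only a few prefixes, so some hash function separates all of them. The circuit reconstructs these prefixes one bit at a time, using hash values as memory addresses.

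### 3.3 Composing verifiers

The gap in Lemma 3.5 is nearly linear in the number of inputs, but the number of gates may be much larger. Composition makes the gates negligible in the exponent. It also lets us control the overhead.

**Lemma 3.6.** *Let $F$ be an $(a,b,\kappa)$-verifier and $C$ an $(a',b',\kappa')$-verifier for $\psi$. In time polynomial in their sizes, one can construct an*
$$\Big(aa',\ bb',\ \frac ab\,\kappa'+\frac{N(F)}b\Big)\text{-verifier }F\circ C$$
*for $\psi$ satisfying*
$$D(F\circ C)=D(F)D(C),\qquad \frac{N(F\circ C)}{D(F\circ C)}\le\frac{N(C)}{D(C)}+2N(F).$$

Composing the verifier of Lemma 3.5 with itself a constant number of times gives Theorem 3.1. For Theorem 3.3, we also compose with a vertex cover verifier. Its gap is only a constant, but it has $N(F)=O(b)$, so repeated composition reduces the overhead geometrically to an absolute constant.

## 4 Algorithm

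Now suppose that data can move only between adjacent stages. Call $I\subseteq V$ a *prefix* if it contains all predecessors of its members, and let $\mathrm{cut}(I)=\mathrm{io}(I,V\setminus I)$. For a pipeline with prefixes $I_j=P_1\cup\dots\cup P_j$, define its *relay cost* as
$$\max_{j\in[k]}\big\{\mathrm{cut}(I_{j-1})+\mathrm{work}(P_j)+\mathrm{cut}(I_j)\big\}.$$

As before, memory is unlimited. We assume $2\le k\le n$. The proofs for this section are in Appendix B.

**Theorem 4.1.** *A randomized polynomial-time algorithm finds, with high probability, a $k$-stage pipeline whose relay cost is within a factor of $O(\sqrt{\log n}\log k)$ of the minimum.*

The constant $\beta>0$ below comes from a directed balanced separator algorithm.

> **Algorithm 1.** Recursive bisection.
>
> For each guess $T=2^iW/k$, where $0\le i\le\lceil\log_2k\rceil$:
> 1. Start with the one-piece sequence $(V)$.
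> 2. While some piece $U$ has $\mathrm{work}(U)>3T$, replace it by consecutive pieces $U'$ and $U\setminus U'$, found by a directed balanced separator. The set $U'$ must be closed under predecessors within $U$, and each piece must receive at least a $\beta$ fraction of $\mathrm{work}(U)$. If no such split is found, abandon this guess.
> 3. Form stages by merging consecutive pieces in groups of $\lceil1/(3\beta)\rceil$.
>
> Return the best pipeline found.

A pipeline has *span at most $s$* if $\varphi(v)-\varphi(u)\le s$ for every edge $(u,v)$.

**Corollary 4.2.** *With high probability, for every $s\ge1$, the bottleneck cost of the output of Algorithm 1 is at most $O(s\sqrt{\log n}\log k)$ times that of any $k$-stage pipeline of span at most $s$.*

Every $k$-stage pipeline has span less than $n$. Theorem 3.1 therefore shows that the factor $s$ cannot be improved to $s^{1-\delta}$ for any fixed $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

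## 5 Related work

**Pipeline partitioning.** The closest work is [4], whose hardness proof reduces from makespan scheduling and uses graphs with no edges. We know of no stronger published hardness result for MTPP without the overflow term. Tarnawski et al. [21] give dynamic and integer programs for related placement problems. PipeDream [16] partitions a fixed ordering and sends data between adjacent stages. Archer et al. identify that communication pattern as a difference between the two models. Theorems 3.1 and 4.1 show how much it matters when the ordering must also be chosen.

**Graph partitioning.** For undirected min-max partitioning, Bansal et al. [6] give a bicriteria $O(\sqrt{\log n\log k})$-approximation. Moreira, Popp and Schulz [15] rule out any finite ratio for minimum-cut acyclic partitioning under exact balance, unless P = NP. Papp, Anegg and Yzelman [19] prove almost-polynomial hardness for balanced hypergraph partitioning under the Exponential Time Hypothesis. Both hardness results concern cut objectives with a hard balance constraint. MTPP has no such constraint, and our hardness permits any number of stages.

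**Monotone circuits.** Our verifiers are closely related to minimum monotone satisfying assignment. Dinur and Safra [9] prove hardness $2^{\log^{1-o(1)}N}$ for that problem. Charikar, Naamad and Wirth [7] obtain $N^{1/3-\varepsilon}$ under a planted dense subgraph conjecture. See [8] for algorithms and [10] for recent parameterized results. These bounds do not suffice here, so Appendix A proves the circuit lemmas that we use as tools.

**Origins of the techniques.** Umans [22] used dispersers to create polynomial gaps for related minimization problems. Taking an AND over hash functions, one of which is injective, follows Marx [14]. Fingerprinting a witness as it is read follows Lipton [13]. Gap amplification by composing monotone circuits appears in [2, 3]. The implication enforced by our OR gadget has the form of the ORD-Horn constraints of Nebel and Bürckert [17]. Algorithm 1 adapts the recursive separator method of Leighton and Rao [12] and Ravi, Agrawal and Klein [20].

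## Conclusion

Unless P = NP, running the model on one device already achieves the best possible approximation exponent for MTPP. Unless NP = coNP, efficiently checkable lower bounds face the same barrier. Our instances are artificial, so the strong empirical results of [4] point to structure in production graphs that general graphs lack. Corollary 4.2 gives one sufficient condition for a good guarantee: some good pipeline has small span.

It remains open whether the reduction in Theorem 3.3 can be made to run in polynomial time, and how large the constant $c$ can be.

## A Missing analysis for Section 3

### A.1 Proof of Lemma 3.4

**Construction.** Replace every input of $C$ by an OR gate $\mathbf 0\vee\mathbf 0$. Then insert trees of copy gates $x\wedge x$ so that:

- every node is an argument of at most two gates;
- $\mathbf 0$ and each OR gate are arguments of at most one gate;
- the output is an AND gate that is an argument of no gate.

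The new circuit has $O(D(C)+N(C))$ nodes. Copy gates cannot be seeded, so the accepting seed sets are unchanged.

Apply Figure 1 with $W=b\le D(C)$. The three conditions above make all in-degrees and out-degrees at most $2$. The graph is acyclic, since the following is a topological order:

1. src and all ops $\ell_v$;
2. the ops $v^-$, in circuit order;
3. $w_1,\dots,w_W$;
4. all ops $m_v$, followed by all ops $m'_v$;
5. the ops $v^+$, in reverse circuit order;
6. snk.

**Unsatisfiable case.** Suppose that a pipeline $\varphi$, with any number of stages, has bottleneck cost less than $W$. The tensor of src cannot leave its stage, so $\varphi(\mathrm{src})=\varphi(\mathrm{snk})=p$ for some $p$.

Let $Y$ be the set of OR gates $v$ such that $m_v\in P_p$ and at least one of $\ell_v,v^+$ lies outside $P_p$. For each $v\in Y$, either the tensor of $\ell_v$ enters $P_p$ or the tensor of $m_v$ leaves it. These unit tensors are distinct for different gates. Hence $|Y|\le f(P_p)<b$, and $Y$ is not accepting.

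We claim that every node $v$ that is false under $Y$ satisfies
$$\varphi(v^-)\ge p\quad\text{and}\quad\varphi(v^+)\le p.\tag{1}$$
The proof is by induction in circuit order.

- For $v=\mathbf 0$, the anchor edges give (1).
- A false AND gate $v$ has a false argument $x$. Then $\varphi(v^-)\ge\varphi(x^-)\ge p$ and $\varphi(v^+)\le\varphi(x^+)\le p$.
- A false OR gate $v=x\vee y$ has two false arguments, so
$$p\le\varphi(x^-)\le\varphi(m_v)\le\varphi(m'_v)\le\varphi(y^+)\le p.$$
Thus $m_v\in P_p$. Since $v$ is false, $v\notin Y$, so $\ell_v,v^+\in P_p$. The edge $\ell_v\to v^-$ gives $\varphi(v^-)\ge p$.

The output is false, so for every $i$,
$$p\le\varphi(\mathrm{out}^-)\le\varphi(w_i)\le\varphi(\mathbf 0^+)\le p.$$
Stage $p$ therefore has work $W$, a contradiction. Since a single stage costs $W$, the optimum equals $W$ for every number of stages.

**Satisfiable case.** Fix the accepting seed set $Y$ from Definition 2.2. It has at most $a$ elements. Counting the former inputs, at most $\kappa b+a$ OR gates are true. Assign the ops to three ordered zones, called *early*, *central* and *late*, as follows.

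- The ops src and snk are central, and every $w_i$ is early.
- If $v$ is false, then $v^-$ and $v^+$ are central. If $v$ is true, then $v^-$ is early and $v^+$ is late.
- For an OR gate $v=x\vee y$, put $\ell_v$ in the zone of $v^-$. The ops $m_v,m'_v$ are early if $x$ is true, late if $x$ is false and $y$ is true, and central otherwise.

No edge goes to an earlier zone. For the anchor and workload edges, this holds because $\mathbf 0$ is false and the output is true. For AND gates, it holds because a true AND gate has true arguments. For an OR gate $v=x\vee y$, the edges $\ell_v\to v^-$ and $m_v\to m'_v$ stay within one zone, and the other edges are covered by three cases.

- If $x$ is true, then $x^-,\ell_v,m_v,m'_v$ are all early.
- If $x$ is false and $y$ is true, then $m_v,m'_v,y^+,v^+$ are all late.
- If both are false, then $x^-,m_v,m'_v,y^+$ are central, $\ell_v$ is not late, and $v^+$ is not early.

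Make the central zone one stage. It has no work, and the tensor of src stays inside it. The two unit tensors of an OR gate $v$ involve only the five ops $\ell_v,v^-,m_v,m'_v,v^+$. If $v$ is false, all five are central. If $v$ has a true argument, none is central. In the remaining case, $v\in Y$. The central stage therefore costs at most $2a$.

Call $f(\{u\})$ the *load* of an op $u$. The cost of a stage is at most the sum of its loads. Each noncentral op has load at most $2$. The five ops of an OR gate have total load $6$, and the ops of AND gates have load $0$. Hence the total noncentral load is at most
$$M=W+6(\kappa b+a)\le(7+6\kappa)W.$$

Let $k_0=\lfloor(k-1)/2\rfloor$, which is at least $k/4$. Scan each outer zone in topological order, closing a stage as soon as its load exceeds $M/k_0$. This creates at most $k_0$ stages per zone, each of cost at most $4M/k+2$. There are at most $2k_0+1\le k$ stages in total. Since $1\le a\le W/k$,
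$$\mathrm{OPT}_k(G)\le\max\{2a,\ 4M/k+2\}\le(30+24\kappa)\,W/k.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.5

We use the following expander theorem, specialized to expansion equal to half the degree.

**Fact A.1** (Guruswami, Umans and Vadhan [11]). *For every fixed $\alpha>0$ and all integers $2\le K\le Q$, there is a map $\Gamma:[Q]\times[R]\to[D]$, computable in time polynomial in $\log Q$, with*
$$R=O\big((\log Q\log K)^{1+1/\alpha}\big),\qquad D\le R^2K^{1+\alpha},$$
*such that $|\Gamma(S\times[R])|\ge R|S|/2$ whenever $|S|\le K$.*

We also use *$\lambda$-fold replication*. This replaces each OR gate $x\vee y$ by the AND of $\lambda$ separate gates $x\vee y$, and multiplies the number of gates by at most $2\lambda$. The replacement is true exactly when $x$ or $y$ is true, or all $\lambda$ copies are seeded.

**Parameters.** Set
$$\alpha=\delta/2,\qquad b=\nu^{\lceil(4/\delta)(5+4/\alpha)\rceil}.$$
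Apply Fact A.1 with $Q=2^{\nu+1}$ and $K=2b$, and let $a=\nu R$. For large $\nu$, we have $R\le\nu^{2+2/\alpha}$. Hence
$$a\le b^{\delta/4},\qquad b\le D\le\nu^{5+4/\alpha}b^{1+\alpha}\le b^{1+3\delta/4},$$
where $b\le D$ follows from expansion. Therefore $b/a\ge b^{1-\delta/4}\ge D^{1-\delta}$.

**Live strings.** Identify a binary string $\sigma$ of length at most $\nu$ with the integer whose binary expansion is $1\sigma$. Write $\Gamma(\sigma)$ for its set of neighbors. The circuit has inputs $x_1,\dots,x_D$, and $X\subseteq[D]$ denotes the set of true inputs.

Call $\sigma$ *live* if $\Gamma(\sigma')\subseteq X$ for every nonempty prefix $\sigma'$ of $\sigma$, including $\sigma$ itself. If $|X|<b$, there are fewer than $K$ nonempty live strings, since any $K$ of them would have at least $b$ neighbors in $X$.

Choose a prime $q\in(\nu K^2,2\nu K^2]$. For $r\in\mathbb F_q$, define
$$h_r(\sigma)=\sum_{j=1}^{|\sigma|}\sigma_jr^j.$$
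Two distinct strings of equal length collide for at most $\nu$ values of $r$. A union bound over pairs gives:

> $(\ast)$ If $|X|<b$, then some $h_r$ is injective on the live strings of each length.

**Monotone tests.** For now, allow the constant $1$ in circuits. Say that $2i$ wires $z=(z_{j,d})_{j\in[i],\,d\in\{0,1\}}$ *spell* $\sigma\in\{0,1\}^i$ if $z_{j,d}=1$ exactly when $\sigma_j=d$.

Every polynomial-time predicate of $\sigma$ has an efficiently constructible monotone circuit in $z$ that is correct whenever $z$ spells $\sigma$. To obtain it, take a Boolean circuit for the predicate and compute each gate together with its negation, using De Morgan's laws.

Let $\mathrm{Sat}(z)$ be such a circuit for "$\sigma$ satisfies $\psi$". Let $E_{i,y,u}(z)$ be one for "$\Gamma(\sigma,y)=u$" on strings of length $i$. Then
$$\mathrm{Test}_i(z)=\bigwedge_{y\in[R]}\ \bigvee_{u\in[D]}\big(x_u\wedge E_{i,y,u}(z)\big)$$
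is monotone. Whenever $z$ spells $\sigma$, it is true exactly when $\Gamma(\sigma)\subseteq X$.

**The circuit.** Build a separate table for each $r\in\mathbb F_q$. For $0\le i\le\nu$ and $h\in\mathbb F_q$, the table has an occupancy wire $o(i,h)$ and a tuple $z(i,h)$ of $2i$ wires. Set $o(0,0)=1$, and set $o(0,h)=0$ for $h\ne0$.

Fix $i\ge1$ and $h$. For $d\in\{0,1\}$, let $\zeta_d$ be the tuple $z(i-1,h-dr^i)$ followed by two constants spelling the bit $d$. Define
$$e_d=o(i-1,h-dr^i)\wedge\mathrm{Test}_i(\zeta_d),$$
$$o(i,h)=e_0\vee e_1,\qquad z(i,h)=(e_0\wedge\zeta_0)\vee(e_1\wedge\zeta_1),$$
where the last expression is evaluated coordinatewise. Table $r$ outputs
$$\bigvee_{h\in\mathbb F_q}\big(o(\nu,h)\wedge\mathrm{Sat}(z(\nu,h))\big),$$
and the circuit outputs the AND of all $q$ tables.

*Claim 1. For every $r$ and every live $\sigma$ of length $i$, we have $o(i,h_r(\sigma))=1$, and $z(i,h_r(\sigma))$ is coordinatewise at least the spelling of $\sigma$.*

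This is clear for $i=0$. For $i\ge1$, write $\sigma=\sigma'd$ and consider the entry $(i,h_r(\sigma))$. By induction, the entry of $\sigma'$ is occupied and $\zeta_d$ is at least the spelling of $\sigma$. Since $\sigma$ is live and the test is monotone, $e_d=1$. Both conclusions follow.

*Claim 2. Suppose $h_r$ is injective on the live strings of each length. If $o(i,h)=1$ in table $r$, then $z(i,h)$ spells a live string with hash value $h$.*

Again the case $i=0$ is clear. If $e_d=1$, then by induction $z(i-1,h-dr^i)$ spells a live string $\sigma'$ with hash value $h-dr^i$. Thus $\zeta_d$ spells $\sigma'd$, the test is exact, and $\sigma'd$ is live with hash value $h$. By injectivity, $e_0$ and $e_1$ cannot both be true. So if the entry is occupied, $z(i,h)$ equals $\zeta_d$ for the unique $d$ with $e_d=1$. This proves the claim.

If $\sigma$ satisfies $\psi$, let $X$ be the union of $\Gamma(\sigma')$ over its nonempty prefixes. Then $1\le|X|\le\nu R=a$. By Claim 1 and monotonicity, every table accepts.

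If $\psi$ is unsatisfiable and $|X|<b$, choose $r$ by $(\ast)$. By Claim 2, every occupied entry of length $\nu$ in that table spells an assignment, on which Sat is false. The circuit rejects.

**Removing the constant and allowing gate seeds.** Replace the constant $1$ by the OR of all inputs. This changes nothing when $X\ne\emptyset$, and the circuit rejects when $X=\emptyset$. Finally, apply $b$-fold replication to obtain $F$.

A seed set with fewer than $b$ elements cannot contain all copies of any OR gate. It therefore affects the output only through its inputs. Thus $F$ is an $(a,b,N(F))$-verifier. Its size and construction time are polynomial in $\nu$ for fixed $\delta$. $\blacksquare$

### A.3 Proof of Lemma 3.6

Apply $b'$-fold replication to $F$. Replace each of its inputs by the output of a private copy of $C$, and identify all the constant nodes. The result has $D(F)D(C)\ge bb'$ inputs and at most $D(F)N(C)+2b'N(F)$ gates. Since $b'\le D(C)$, the size bounds follow.

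Suppose $\psi$ is satisfiable. Take the promised accepting input set of $F$. In each corresponding copy of $C$, seed the promised accepting input set of $C$. This uses at most $aa'$ inputs and makes the output true. All other copies are entirely false. The number of true OR gates is therefore at most
$$a\kappa'b'+b'N(F)=bb'\Big(\frac ab\,\kappa'+\frac{N(F)}b\Big).$$

Suppose $\psi$ is unsatisfiable, and let $Y$ be an accepting seed set of $F\circ C$. Define a seed set $Y'$ of $F$ as follows. Include an input if its copy of $C$ outputs true, and include an OR gate if all $b'$ of its copies belong to $Y$.

By induction in circuit order, each node of $F$ has the same value under $Y'$ as its replacement has under $Y$. Hence $Y'$ is accepting, and $|Y'|\ge b$. Each element of $Y'$ accounts for at least $b'$ elements of $Y$, and these sets are disjoint. Thus $|Y|\ge bb'$. $\blacksquare$

### A.4 Proofs of the main results

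Take $F$ from Lemma 3.5 with $\delta=\varepsilon/2$, and write $D=D(F)$. Then $N(F)\le D^{c_0}$, and the gap of $F$ is at least $3$ for large $\nu$.

Let $C_0$ be the circuit whose output is its only input. It is a $(1,1,0)$-verifier. Define $C_t=F\circ C_{t-1}$. Lemma 3.6 gives
$$D(C_t)=D^t,\qquad N(C_t)\le2tD^{t+c_0},\qquad \text{gap}\ge D^{(1-\delta)t},\qquad \text{overhead}\le2D^{c_0}.\tag{2}$$
The last bound follows from the recurrence $\kappa_t\le\kappa_{t-1}/2+N(F)$.

**Proof of Theorem 3.1.** Set $t=\lceil4(c_0+1)/\varepsilon\rceil$ and apply Lemma 3.4 to $C_t$. Since $t$ is constant, this takes polynomial time. The unsatisfiable case follows directly, and $k\le W\le n$.

For large $\nu$, (2) gives $n\le D^{t+c_0+1}$. In the satisfiable case,
$$\mathrm{speedup}_k(G)\ge\frac{D^{(1-\delta)t}/2}{30+48D^{c_0}}\ge D^{(1-\delta)t-c_0-1}\ge D^{(1-\varepsilon)(t+c_0+1)}\ge n^{1-\varepsilon}.$$
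The third inequality uses $\varepsilon t/2\ge2(c_0+1)$. $\blacksquare$

**Proof of Corollary 3.2.** Suppose such a certificate system exists. Apply Theorem 3.1 with a positive rational $\varepsilon'<\varepsilon$.

If $\psi$ is unsatisfiable, there is a polynomial-size certificate of a bound $L\ge W/n^{1-\varepsilon}>W/n^{1-\varepsilon'}$. If $\psi$ is satisfiable, no bound above $W/n^{1-\varepsilon'}$ can be certified. Hence unsatisfiability is in NP, and NP = coNP. $\blacksquare$

The last proof uses the hardness of bounded-degree vertex cover.

**Fact A.2** ([5, 18]). *There are absolute constants $\Delta\ge2$ and $\eta\in(0,1]$ and a polynomial-time reduction from $\psi$ to a graph $H$ of maximum degree at most $\Delta$ and an integer $\tau\ge1$, with the following property. If $\psi$ is satisfiable, $H$ has a vertex cover of size at most $\tau$. Otherwise, every vertex cover has size at least $(1+\eta)\tau$.*

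**Proof of Theorem 3.3.** We may assume $\tau\le|E(H)|\le\Delta\tau$. Otherwise the satisfiability of $\psi$ is evident, and we can take $\tau=1$ and replace $H$ by one edge or two disjoint edges, as appropriate. Add isolated vertices until $H$ has at least $b_H=\lceil(1+\eta)\tau\rceil$ vertices.

Let $F_H$ have one input $x_u$ for each vertex of $H$, and let it compute
$$\bigwedge_{uv\in E(H)}(x_u\vee x_v).$$
A seed on an OR gate can be replaced by a seed on one of its arguments. Hence the minimum size of an accepting seed set is the vertex cover number of $H$. Thus $F_H$ is a $(\tau,b_H,\Delta)$-verifier with gap at least $1+\eta$ and $N(F_H)/b_H\le2\Delta$.

Start with $C_t$ for $t=\lceil\log\nu\rceil^2$, and apply the operation $C\mapsto F_H\circ C$ a total of
$$d=\lceil\log_{1+\eta}(2D^{c_0})\rceil=O(\log\nu)$$
times. By Lemma 3.6, each application increases the gap and changes the overhead from $\kappa$ to at most $\kappa/(1+\eta)+2\Delta$. By (2), the final overhead is at most the absolute constant
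$$\kappa_0=1+2\Delta(1+\eta)/\eta.$$

The final circuit has $D^t\cdot\nu^{O(\log\nu)}$ inputs and $\nu^{O(1)}$ gates per input. Since $\nu\le D\le\nu^{c_0}$, its size is
$$D^{(1+o(1))t}=2^{O(\log^3\nu)}.$$

Now apply Lemma 3.4. The whole reduction runs in time $2^{O(\log^3\nu)}$. It gives $n\le D^{(1+o(1))t}$ and $k\ge D^{(1-\varepsilon/2)t}/2$. Hence $n^{1-\varepsilon}\le k\le W\le n$ for large $\nu$. The two cases of the theorem follow with $c=1/(30+24\kappa_0)$. $\blacksquare$

## B Missing analysis for Section 4

**Fact B.1** (Agarwal, Charikar, Makarychev and Makarychev [1]). *There are an absolute constant $\beta_0>0$ and a randomized polynomial-time algorithm with the following guarantee. Suppose an $N$-vertex digraph with nonnegative arc capacities has a set of between $N/4$ and $3N/4$ vertices with outgoing capacity at most $T$. With high probability, the algorithm finds a set of between $\beta_0N$ and $(1-\beta_0)N$ vertices with outgoing capacity $O(\sqrt{\log N})\,T$.*

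We need a version with vertex weights $\mu$ that sum to $1$. Set $\beta=\beta_0/2$ and $\Lambda=\lceil N/\min(1/12,\beta)\rceil$. Replace each vertex $v$ by $1+\lfloor\Lambda\mu(v)\rfloor$ copies joined in a directed cycle of infinite capacity, and attach its original arcs to one copy. A sufficiently large finite number serves as infinity.

A finite cut keeps the copies of each vertex together, and its fraction of all copies differs from its $\mu$-weight by at most $N/\Lambda$. So if a set of weight in $[1/3,2/3]$ has outgoing capacity at most $T$, we can find a set of weight in $[\beta,1-\beta]$ with outgoing capacity $O(\sqrt{\log N})\,T$.

### B.1 Proof of Theorem 4.1

Let $T^*$ be the minimum relay cost, and let $I_0^*,\dots,I_k^*$ be the prefixes of an optimal pipeline. Since $W/k\le T^*\le W$, some guess satisfies $T^*\le T\le2T^*$. We analyze that guess.

**One split.** Consider a piece $U$ with $\mathrm{work}(U)>3T$. Call the tensor of $u$ *internal to $U$* if $\{u\}\cup N^+(u)\subseteq U$. Build a digraph on $U$ as follows.

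- For each edge $(u,v)$ of $G[U]$, add an arc $v\to u$ of infinite capacity.
- For each internal tensor, with producer $u$, add a vertex $\hat u$, an arc $u\to\hat u$ of capacity $\mathrm{size}(u)$, and infinite arcs from $\hat u$ to all consumers of $u$.

Give each op $u$ weight $\mathrm{work}(u)/\mathrm{work}(U)$, and give the new vertices weight $0$.

If a vertex set has finite outgoing capacity, its ops form a set $U'$ that is closed under predecessors within $U$. Its capacity is at least the total size of the internal tensors sent from $U'$ to $U\setminus U'$. Conversely, every predecessor-closed $U'$ attains exactly this capacity if we include $\hat u$ precisely when all consumers of $u$ lie in $U'$.

The work of $I_j^*\cap U$ grows by at most $T^*<\mathrm{work}(U)/3$ at each step. One of these sets therefore has weight in $[1/3,2/3]$, and its capacity is at most $\mathrm{cut}(I_j^*)\le T$. The weighted form of Fact B.1 gives a valid split that cuts internal tensors of total size $O(\sqrt{\log n})\,T$.

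Each split preserves the property that all edges go forward in the sequence of pieces. There are at most $n-1$ splits, so by repetition they all succeed with high probability.

**Work and number of stages.** If any split occurs, every final piece has work in $(3\beta T,3T]$. Since $T\ge W/k$, there are at most $k/(3\beta)$ pieces. Step 3 therefore produces at most $k$ stages, each with work $O(T)$. The same conclusion holds if no split occurs.

**Communication.** A piece at depth $j$ of the recursion has work at most $(1-\beta)^jW$, and it is split only if its work exceeds $3W/k$. The recursion thus has depth $O(\log k)$.

Fix a boundary between two consecutive final pieces, and consider a tensor that crosses it. Let $U$ be the smallest piece in the recursion tree that contains its producer and all its consumers. The tensor is internal to $U$ and is cut when $U$ is split.

The piece $U$ is a union of consecutive final pieces, including some on each side of the boundary. It is therefore an ancestor of the final piece immediately before the boundary. There are $O(\log k)$ such ancestors, so the tensors crossing the boundary have total size $O(\sqrt{\log n}\log k)\,T$. Adding the work and the two boundaries of each stage proves the theorem. $\blacksquare$

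### B.2 Proof of Corollary 4.2

In any pipeline, a tensor entering $P_j$ is counted in $\mathrm{cut}(I_{j-1})$, and a tensor leaving $P_j$ is counted in $\mathrm{cut}(I_j)$. So the bottleneck cost is at most the relay cost.

Now take a $k$-stage pipeline of span at most $s$ and bottleneck cost $T$. Every tensor counted in $\mathrm{cut}(I_j)$ leaves one of the last $s$ stages of $I_j$. Hence $\mathrm{cut}(I_j)\le sT$, and this pipeline has relay cost at most $(2s+1)T$.

By Theorem 4.1, the output of Algorithm 1 has relay cost, and therefore bottleneck cost, at most $O(s\sqrt{\log n}\log k)\,T$. $\blacksquare$
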